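\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\one}{\mathbf 1}

\title{Minimax Estimation of Sharp Identified Sets\\ with Interval-Observed and Missing Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When covariates are missing or known only up to intervals, the sharp identified set of a regression is described by infinitely many moment inequalities. We determine when this set can be estimated, and how fast. The answer depends on one feature of the data design, its breadth $k$: the largest number of reportable covariate sets none of which is covered by the others. The minimax error has exact order $\min\{1,\sqrt{k/n}\}$, so that sampling uncertainty costs as much as $\sqrt{nk}$ additional nonrespondents. The upper bound needs no smoothness in the covariates and allows an infinite-dimensional parameter. For one covariate reported in intervals of length at least $\delta$, the rate is $(n\delta)^{-1/2}$, even in nonparametric regression. Under finite breadth, sample analogues of sharp bounds are root-$n$ consistent at almost every nonresponse rate, without tuning parameters or constraint qualifications. With two interval covariates, or with a continuous covariate that is either observed exactly or missing, not even the bound on a linear slope can be estimated uniformly.
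\end{abstract}

\section{Introduction}

Income, wealth and elicited preferences often reach the researcher as ranges, and sometimes not at all. Partial identification responds by reporting every parameter value that the model and the incomplete data leave possible. The appeal of the sharp identified set is that it wastes no information. That is a property of the population, however. A researcher with $n$ observations needs to know how much of this information a sample can deliver.

We study the conditional moment model
\begin{align}\label{eq:model}
\E[m(Y,X,\theta)\mid X]=0,
\end{align}
where the scalar outcome $Y$ and the covariate $X$ are only known to belong to observed sets. Nothing is assumed about how these sets arise. \citet{fp} characterize the sharp identified set of this model by support-function inequalities. They give an estimator that is consistent at each fixed distribution, and uniformly valid tests with power against fixed alternatives. They do not give a rate of convergence for the set, and they leave open whether their choice of instruments and norm is optimal. We ask: for which kinds of incomplete data can the sharp set be estimated, and at what rate?

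One might expect a slow rate that depends on smoothness, because the model has one inequality for every function of $X$. The answer turns out to be combinatorial. Call a collection of sets irredundant if each member contains a point that lies in no other member. The \emph{breadth} $k$ of a design is the size of the largest irredundant collection of covariate sets that can be reported. We make three contributions.

First, we show that breadth determines the minimax rate. The empirical versions of all the sharp inequalities are simultaneously accurate to order $\sqrt{k/n}$, without weighting or truncating the instruments (Theorem~\ref{T:upper}). The constant is universal. It does not depend on the distribution, the dimension of $X$, the number of moments or the parameter space. For every design, no estimator of the set of compatible regression functions does better (Theorem~\ref{T:minimax}). That set is therefore uniformly estimable if and only if the breadth is finite. For a scalar covariate we also obtain the minimax rate, up to a logarithm, under every distribution of the reported intervals (Theorem~\ref{T:scalar}).

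Second, we carry this dichotomy over to the bounds that researchers report. Under finite breadth, the sharp bound computed from the empirical distribution is root-$n$ consistent at almost every nonresponse rate (Theorem~\ref{T:bounds}). The identified set may be nonconvex or infinite-dimensional, and the functional need not be continuous. In two leading designs of infinite breadth, no estimator of the bound on a linear slope is uniformly consistent (Theorem~\ref{T:linear}).

Third, we address implementation. For regressions, the sharp sample criterion is the value of a linear program with $O(n^2)$ variables, however many covariates there are. A split-sample test is valid in finite samples and attains the rate $\sqrt{k/n}$.

The identification problem goes back to \citet{mt}, who impose mean independence of the outcome and the reported interval given the latent covariate. \citet{abh} drop this restriction for missing covariates and work with outer sets; see \citet{molinari} for a survey. Root-$n$ theory is available when finitely many moments define the model. \citet{bm} treat best linear prediction with interval outcomes. \citet{dunias} gives finite-sample bounds for best linear prediction with missing covariates, and extends the rate to finitely many estimating equations by assuming a Donsker property and an error bound. For moment inequalities conditional on an observed covariate, the rates in \citet{armstrong} and \citet{chetverikov} depend on smoothness. Rates for identified sets usually rest on a minorant condition or a constraint qualification \citep{cht,kms,cr}. We are not aware of an earlier rate for the sharp set of \eqref{eq:model} with a latent conditioning variable.

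Several of our tools come from other fields. Breadth is a classical notion of lattice theory, and its link to the VC dimension of classes closed under unions or intersections is known \citep{hsw}. Maxima over observed sets also arise in adversarial classification \citep{apu,mhs}. The new step here is a bound that allows a continuous outcome and an unrestricted moment function without losing the root-$n$ rate. Its geometry is inspired by the approximation of convex sets in \citet{dudley}. Our lower bounds use Assouad's method and the moment matching of \citet{jn}. That little can be learned without smoothness about a regression on an exactly observed continuous covariate is well known \citep[e.g.,][]{barber}.

Section~\ref{sec:id} sets up the criterion, Section~\ref{sec:est} states the main results, Section~\ref{sec:impl} treats implementation, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

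\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, $\|u\|_\infty=\sup_x|u(x)|$, and $Ph=\int h\,dP$. The empirical law of $n$ i.i.d.\ draws from $P$ is $\Pn$. The letters $c$ and $C$ denote positive universal constants whose values may change. Where measurability is in doubt, expectations are outer and probabilities of success are inner.

\section{Identification}\label{sec:id}

Let $Y\in[0,1]$ and let $X$ take values in a compact metric space $\mathcal X$. We observe $W^O=(J,D)$, where $J\subseteq[0,1]$ and $D\subseteq\mathcal X$ are nonempty random compact sets with $(Y,X)\in J\times D$. An exact observation is a singleton, and a missing value is the whole support. If $W^O$ has law $P$, a \emph{completion} is a law of $(Y,X,W^O)$ under which $W^O\sim P$ and $(Y,X)\in J\times D$ almost surely. Let $\Gamma(P)$ be the set of completions. The sharp identified set is
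\[
\Theta_I(P)\equiv\{\theta\in\Theta:\ \eqref{eq:model}\text{ holds under some }\eta\in\Gamma(P)\}.
\]
The parameter space $\Theta$ is an arbitrary set. We maintain one assumption throughout.

\begin{assumption}\label{A:m}
For every $\theta$, the map $m(\cdot,\cdot,\theta):[0,1]\times\mathcal X\to\mathbb R^{d_m}$ is continuous, and differentiable in $y$. Moreover $|m|\le1$, $|\partial_ym|\le1$, and $\partial_ym$ is $1$-Lipschitz in $y$.
\end{assumption}

The constant one is a normalization, since rescaling $m$ does not change the model. Linear, probit and logit regressions on bounded domains are covered. So is the \emph{nonparametric regression model}, in which $m=y-f(x)$ and the parameter $f$ ranges over the set $\mathcal F$ of all continuous functions from $\mathcal X$ to $[0,1]$.

We measure how far $\theta$ is from being compatible with the data by the smallest average violation of the model that a completion can achieve:
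\[
T_P(\theta)\equiv\inf_{\eta\in\Gamma(P)}\E_\eta\big|\E_\eta[m(Y,X,\theta)\mid X]\big|,
\qquad
\Theta(P,r)\equiv\{\theta:T_P(\theta)\le r\}.
\]
Let $\mathcal U$ consist of all continuous $u:\mathcal X\to\mathbb R^{d_m}$ with $\|u\|_\infty\le1$, and define
\[
h_{\theta,u}(J,D)\equiv\max_{(y,x)\in J\times D}u(x)^\top m(y,x,\theta),
\qquad
\mathcal H\equiv\{h_{\theta,u}:\theta\in\Theta,\ u\in\mathcal U\}.
\]

\begin{lemma}\label{L:dual}
For every $P$ and $\theta$, $T_P(\theta)=\sup_{u\in\mathcal U}(-Ph_{\theta,u})$. Moreover $\Theta_I(P)=\Theta(P,0)$.
\end{lemma}

Lemma~\ref{L:dual} is Theorem~1 of \citet{fp} in a different normalization. They attach summable weights to a countable list of instruments. This makes their criterion easy to estimate, but a large violation on a fine scale then registers as a small number. We use no weights, and in return the size of $T_P$ can be read as an amount of nonresponse.

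To make this precise, call a law $\nu$ of $W^O$ \emph{$\kappa$-uninformative}, for $\kappa>0$, if $\nu h_{\theta,u}\ge\kappa\|u\|_\infty$ for all $\theta$ and $u$. Consider a regression whose functions take values in $[\epsilon,1-\epsilon]$. A record with a missing outcome has $h_{\theta,u}\ge\epsilon\max_D|u|$. Hence the point mass on the \emph{blank record} $([0,1],\mathcal X)$ is $\epsilon$-uninformative. More generally, a population with missing outcomes is $\kappa$-uninformative with $\kappa=\epsilon\inf_x\nu\{x\in D\}$, whenever this number is positive.

\begin{lemma}\label{L:blank}
If $\nu$ is $\kappa$-uninformative, then for every $P$ and $s\ge0$,
\[
\Theta(P,\kappa s)\subseteq\Theta_I\Big(\frac{P+s\nu}{1+s}\Big)\subseteq\Theta(P,s).
\]
\end{lemma}

Up to the factor $\kappa$, therefore, $\Theta(P,r)$ is the sharp identified set of a survey with an extra share $r$ of nonrespondents.

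\section{Estimation}\label{sec:est}

\subsection{Breadth and the Estimator}

\begin{definition}
Sets $D_1,\dots,D_k$ are \emph{irredundant} if each $D_j$ has a \emph{private point} $x_j\in D_j\setminus\bigcup_{l\ne j}D_l$. The \emph{breadth} $k(\mathcal D)$ of a family $\mathcal D$ is the supremum of the sizes of its irredundant subfamilies. The \emph{sample breadth} $\widehat k_n$ is the breadth of the $n$ observed covariate sets.
\end{definition}

Breadth is easy to find in common designs.
\begin{enumerate}[label=(\roman*)]
\item Nested sets have breadth one. Intervals with a common point have breadth at most two, since the one reaching farthest left and the one reaching farthest right cover the rest.
\item The subintervals of $[0,1]$ of length at least $\delta$ have breadth between $\lfloor1/\delta\rfloor$ and $2/\delta$. Indeed, by (i), no point lies in three members of an irredundant family.
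\item If every report is a union of some of $K$ fixed brackets, the breadth is at most $K$. For the twenty-row price list studied by \citet{fp}, it is at most $21$, even with inconsistent responses and missing outcomes.
\item An exactly observed control with $K$ values multiplies the breadth by at most $K$.
\item Exact observations of a continuous covariate have infinite breadth. So do the squares $(t,-t)+[0,w]^2$ as $t$ varies, because each lower left corner is private.
\end{enumerate}

Let $\Delta_n\equiv\sup_{h\in\mathcal H}|\Pn h-Ph|$ be the largest sampling error among all the sharp inequalities.

\begin{theorem}\label{T:upper}
There is a universal constant $C$ such that, for every $P$, $n$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\sup_{\theta\in\Theta}|T_{\Pn}(\theta)-T_P(\theta)|\le\Delta_n\le
\widehat r_n\equiv C\sqrt{\frac{\widehat k_n}{n}}+\sqrt{\frac{18\log(1/\alpha)}{n}}.
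\]
On this event, $\Theta_I(P)\subseteq\Theta(\Pn,\widehat r_n)\subseteq\Theta(P,2\widehat r_n)$.
\end{theorem}

The first inclusion gives simultaneous coverage of the whole identified set. The second bounds, from the data alone, how much sharpness has been lost. If $\Theta$ is a metric space, $\Theta_I(P)$ is nonempty, and the usual minorant condition $T_P(\theta)\ge\lambda\operatorname{dist}(\theta,\Theta_I(P))$ holds, then the Hausdorff error is at most $2\widehat r_n/\lambda$.

The proof is in Appendix~\ref{app:upper}, and its idea is as follows. Suppose that each observation in some set can be singled out, with margin $\varepsilon$, by a function in $\mathcal H$. That function attains its maximum at a latent point $(y_i,x_i)$. Freezing $x_i$ leaves a smooth function of $y$, and we classify the observation by the concave parabola that touches this function from below at $y_i$. About $\varepsilon^{-3/2}$ parabolas suffice. Within each class, the points $x_i$ must be private. The set therefore has at most $Ck\varepsilon^{-3/2}$ elements, and any exponent below two gives a root-$n$ rate.

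\subsection{Minimax Rates}

For a class $\mathcal P$ of observed-data laws, let $r_n(\mathcal P)$ be the infimum of all $r$ for which some set estimator $\widehat\Theta$ satisfies
\begin{align}\label{eq:accuracy}
P^n\big\{\Theta_I(P)\subseteq\widehat\Theta\subseteq\Theta(P,r)\big\}\ge\tfrac34
\qquad\text{for all }P\in\mathcal P.
\end{align}
We require only that $\{\theta\in\widehat\Theta\}$ be an event for each $\theta$. For a nonempty Borel family $\mathcal D$ of nonempty compact sets, let $\mathcal P(\mathcal D)$ consist of all laws with $D\in\mathcal D$ almost surely.

\begin{theorem}\label{T:minimax}
Consider the nonparametric regression model.
\begin{enumerate}[label=(\alph*)]
\item For every $\mathcal D$ and every $n$,
\[
\frac1{96}\min\Big\{1,\sqrt{\frac{k(\mathcal D)}n}\Big\}\le r_n(\mathcal P(\mathcal D))\le C\min\Big\{1,\sqrt{\frac{k(\mathcal D)}n}\Big\}.
\]
The upper bound holds in every model that satisfies Assumption~\ref{A:m}.
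\item Suppose $\mathcal D$ contains $k\ge30$ irredundant sets, none of them a singleton. There is a single $f\in\mathcal F$ such that every test of the hypothesis $f\in\Theta_I(P)$ with level $1/4$ on $\mathcal P(\mathcal D)$ has power below $1/2$ at some $P\in\mathcal P(\mathcal D)$ with
\[
T_P(f)\ge\frac{c}{\log^2k}\min\Big\{1,\sqrt{\frac kn}\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (a) leaves no intermediate case: either the sharp set is estimable at the root-$n$ rate, or it is not uniformly estimable at all. Part (b) shows that restricting the model, even to one regression function, may save no more than logarithmic factors.

After an affine change of the outcome, the lower bounds hold with halved constants for regression functions valued in $[1/4,3/4]$, where blank records are $1/4$-uninformative. For $k\le n$, Lemma~\ref{L:blank} then gives part (a) a concrete form. Append $C\sqrt{nk}$ blank records to the sample and compute the sharp set as if this were the population. The result is a confidence set whose accuracy is optimal up to a constant.

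Theorem~\ref{T:minimax} takes the worst case over distributions of the reports. A design of infinite breadth may still be benign if narrow reports are rare. For a scalar covariate we can say how rare they must be. Let $\mathcal X=[0,1]$, let $\mu$ be any law of a closed and possibly degenerate interval, and let $\mathcal P(\mu)$ consist of all laws with $D\sim\mu$. Define
\[
\psi_n(p)\equiv\min\{p,\sqrt{p/n}\},\qquad
\rho_n(\mu)\equiv\sup\sum_j\psi_n\big(\mu\{D\subseteq G_j\}\big),
\]
where the supremum is over finite families of disjoint, relatively open intervals $G_j\subseteq[0,1]$.

\begin{theorem}\label{T:scalar}
In the nonparametric regression model, for every $\mu$ and $n$,
\[
\rho_n(\mu)/192\le r_n(\mathcal P(\mu))\le C\rho_n(\mu)\log(2n).
\]
The upper bound holds in every model that satisfies Assumption~\ref{A:m}.
\end{theorem}

\begin{corollary}\label{C:scalar}
In the nonparametric regression model:
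\begin{enumerate}[label=(\alph*)]
\item $r_n(\mathcal P(\mu))\to0$ if and only if the distribution of the exactly observed covariate values has no nonatomic part.
\item Suppose $\mu\{\operatorname{length}(D)\le t\}=O(t^a)$ as $t\downarrow0$. Then $r_n(\mathcal P(\mu))$ is $O(n^{-1/2})$ if $a>1$, and $O(n^{-a/(1+a)})$ if $0<a<1$. Neither rate can be improved under this condition.
\end{enumerate}
\end{corollary}

\subsection{Bounds on Scalar Functionals}

Applied work usually reports bounds on a coefficient or a marginal effect. A minorant condition converts Theorem~\ref{T:upper} into a rate for such bounds, but it is hard to verify for a nonconvex identified set. In the presence of nonresponse it is generically unnecessary.

Write the observed-data law as $P_\pi\equiv(1-\pi)P_0+\pi\nu$, where $P_0$ describes respondents, $\nu$ describes nonrespondents, and $\pi$ is the nonresponse rate. Let $\varphi:\Theta\to[0,1]$ be any function. With $\sup\emptyset=0$, its sharp upper bound and the sample analogue are
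\[
b(\pi)\equiv\sup_{\theta\in\Theta_I(P_\pi)}\varphi(\theta),\qquad
\widehat b_n\equiv\sup_{\theta\in\Theta_I(\Pn)}\varphi(\theta).
\]
Lower bounds are obtained from $1-\varphi$.

\begin{theorem}\label{T:bounds}
Let $P_0,\nu\in\mathcal P(\mathcal D)$ with $k=k(\mathcal D)<\infty$, and let $\nu$ be $\kappa$-uninformative. Then $b$ is nondecreasing, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every $n$, $\displaystyle\int_0^1\E_{P_\pi}|\widehat b_n-b(\pi)|\,d\pi\le\frac C\kappa\sqrt{\frac kn}$.
\item At every $\pi\in(0,1)$ where $b$ is differentiable, and hence at almost every $\pi$,
\[
\limsup_{n\to\infty}\sqrt n\,\E_{P_\pi}|\widehat b_n-b(\pi)|\le\frac{C\sqrt k}\kappa\,b'(\pi).
\]
\end{enumerate}
\end{theorem}

The proof traps the sample identified set between the population sets at nonresponse rates $\pi\pm\Delta_n/\kappa$. Differentiability of a monotone function then takes the place of a regularity condition, as in the monotonicity method of \citet{struwe}. The theorem does not cover $\pi=0$, for which Theorem~\ref{T:upper} remains available.

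Finite breadth cannot be dropped, even in a linear model. Let $\mathcal X=[-1,1]^d$ and
\[
\E[Y\mid X]=\tfrac12+\beta_0+\beta^\top X,\qquad
\Theta=\{(\beta_0,\beta):|\beta_0|+|\beta|_1\le\tfrac14\}.
\]
Let $\overline\beta(P)$ be the supremum of the first slope $\beta_1$ over $\Theta_I(P)$. Let $\nu$ be either the point mass on the blank record, or the law under which $X$ is missing and $Y$ is an observed fair coin. Respondents report a binary outcome exactly, together with one of the following:
\begin{enumerate}[label=(D\arabic*)]
\item the exact value of a scalar covariate ($d=1$);
\item a square of side $w>0$ that contains two covariates ($d=2$).
\end{enumerate}

\begin{theorem}\label{T:linear}
There is a universal $c>0$ with the following property. Fix $\pi_0\in(0,1/4]$, and consider design \textup{(D1)}, or design \textup{(D2)} with $w\le c\pi_0$. For every $n$ there is a prior on finitely many respondent laws $P_0$ such that, for all $\pi\in[\pi_0,\pi_0+c\pi_0^2]$, each $\Theta_I(P_\pi)$ is nonempty and every estimator $\widehat\beta$ has Bayes risk
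\[
\E|\widehat\beta-\overline\beta(P_\pi)|\ge\pi_0/8.
\]
\end{theorem}

Design (D1) is the missing-covariate problem of \citet{abh}. The pointwise consistency in Theorem~2 of \citet{fp} therefore cannot be made uniform by any choice of estimator. In design (D2) no covariate is ever observed exactly. A lower bound on interval width thus guarantees the root-$n$ rate with one covariate, but not even uniform consistency with two.

\section{Implementation}\label{sec:impl}

\subsection{Exact LP Representation}

The linear program of \citet{fp} evaluates a truncated criterion on a partition of the covariate space, and the number of cells grows exponentially with the dimension. No partition is needed for $T_{\Pn}$. A scalar moment can be balanced by pooling observations two at a time.

Let $m=y-f(x)$, and let $D_1,\dots,D_n$ be convex subsets of $\mathbb R^d$. Let $\mathcal E$ be the set of ordered pairs $(i,j)$, including $i=j$, with $D_i\cap D_j\ne\emptyset$. For these pairs put
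\[
a_{ij}\equiv\min J_i-\max_{D_i\cap D_j}f,\qquad
b_{ij}\equiv\max J_i-\min_{D_i\cap D_j}f.
\]

\begin{proposition}\label{P:lp}
$T_{\Pn}(f)$ is the minimum of
\[
\frac12\sum_{(i,j)\in\mathcal E}\max\big\{0,\ a_{ij}\lambda_{ij}+a_{ji}\lambda_{ji},\ -b_{ij}\lambda_{ij}-b_{ji}\lambda_{ji}\big\}
\]
over $\lambda\in[0,\infty)^{\mathcal E}$ subject to $\sum_j\lambda_{ij}=1/n$ for every $i$.
\end{proposition}

In epigraph form this is a linear program with $O(n^2)$ variables and constraints. For boxes and a monotone function of a linear index, each coefficient requires $O(d)$ operations.

\subsection{Inference}

We have not made the constant in Theorem~\ref{T:upper} explicit. For inference on individual parameter values, it can be avoided by the sample splitting that \citet{fp} propose. They prove that the split test is valid, and note that nothing guarantees the quality of the selected directions. Theorem~\ref{T:upper} supplies a guarantee when the direction is chosen from all of $\mathcal U$ at each $\theta$.

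Let $\Pn$ and $\Pn'$ be the empirical laws of two independent samples of size $n$, with errors $\Delta_n$ and $\Delta_n'$. Let $\widehat u_\theta$ be the first element of a fixed dense sequence in $\mathcal U$ that satisfies $-\Pn h_{\theta,u}\ge T_{\Pn}(\theta)-1/n$. Put $t_n=\sqrt{2\log(1/\alpha)/n}$ and
\[
CS_n\equiv\{\theta:-\Pn'h_{\theta,\widehat u_\theta}\le t_n\}.
\]

\begin{proposition}\label{P:test}
For every $P$, $n$ and $\theta\in\Theta_I(P)$, we have $\theta\in CS_n$ with probability at least $1-\alpha$. Moreover $CS_n\subseteq\Theta(P,\,t_n+2\Delta_n+\Delta_n'+1/n)$.
\end{proposition}

The last radius is $O_p(\sqrt{k/n})$, uniformly over designs of breadth $k$. By Theorem~\ref{T:minimax}(b), no test improves on this in general by more than a factor of order $\log^2k$.

\section{Conclusion}\label{sec:concl}

Whether a sharp identified set can be learned depends on which covariate sets respondents are able to report. If these sets have finite breadth, the whole conditional restriction can be used at a parametric rate, and the instruments need no regularization. If they do not, uniform estimation requires further restrictions, either on the model or on the distribution of the data.

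Three questions remain open. For a $q$-dimensional outcome, our counting argument gives the exponent $1+q/2$, which is too large for a root-$n$ bound once $q\ge2$. Theorem~\ref{T:upper} applies to boxes in any dimension through the sample breadth, but we have no analogue of Theorem~\ref{T:scalar} for them. Finally, we have not derived a limit distribution for $\widehat b_n$.

\appendix

\section{Proofs of Section~\ref{sec:id}}

Under the Hausdorff metric the observations form a compact metric space, and each $h\in\mathcal H$ is continuous on it. Hence $\mathcal H$ is separable in the supremum norm, and the suprema over $\mathcal H$ below are measurable. Irredundancy is an open condition, so $\widehat k_n$ is measurable too.

\begin{proof}[Proof of Lemma~\ref{L:dual}]
The containment restriction defines a closed set, so $\Gamma(P)$ is convex and weakly compact. For a fixed $\eta$, every measurable function of $X$ with values in the unit ball is an $L^1(\eta)$ limit of elements of $\mathcal U$. Therefore
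\[
\E_\eta\big|\E_\eta[m\mid X]\big|=\sup_{u\in\mathcal U}\big(-\E_\eta[u(X)^\top m]\big).
\]
The expression in parentheses is affine and continuous in each of $\eta$ and $u$. The left side is thus lower semicontinuous in $\eta$ and attains its infimum, which proves the second claim. Sion's minimax theorem allows us to exchange the infimum and the supremum. A measurable selection of maximizers gives $\max_{\eta\in\Gamma(P)}\E_\eta[u(X)^\top m]=Ph_{\theta,u}$, and the first claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:blank}]
By positive homogeneity in $u$, we have $T_P(\theta)\le r$ if and only if $Ph_{\theta,u}\ge-r\|u\|_\infty$ for all $u$. The middle set is defined by $Ph_{\theta,u}\ge-s\,\nu h_{\theta,u}$ for all $u$. Now use $\kappa\|u\|_\infty\le\nu h_{\theta,u}\le\|u\|_\infty$.
\end{proof}

\section{Proof of Theorem~\ref{T:upper}}\label{app:upper}

\subsection{Auxiliary Lemmas}

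Points $o_1,\dots,o_N$ are \emph{$\varepsilon$-shattered} by a class of functions if there are levels $t_1,\dots,t_N$ with the following property. For each $S\subseteq\{1,\dots,N\}$, some $h$ in the class has $h(o_i)\ge t_i+\varepsilon$ for $i\in S$ and $h(o_i)\le t_i$ for $i\notin S$. Let $v(\varepsilon)$ be the largest size of an $\varepsilon$-shattered set. Theorem~1 of \citet{mv} states that, for a class bounded by one and any probability measure $Q$, the $L^2(Q)$ covering numbers satisfy
\begin{align}\label{eq:mv}
\log N(\varepsilon,L^2(Q))\le C\,v(c\varepsilon)\log(2/\varepsilon),\qquad0<\varepsilon<1.
\end{align}

\begin{lemma}\label{L:shatter}
Let $0<\varepsilon\le1$. If $\mathcal H$ $\varepsilon$-shatters $o_i=(J_i,D_i)$, $i=1,\dots,N$, and $\{D_1,\dots,D_N\}$ has breadth at most $k$, then $N\le30k\varepsilon^{-3/2}$.
\end{lemma}

\begin{proof}
For each $i$, choose $(\theta_i,u_i)$ that realizes $S=\{i\}$. Let $(y_i,x_i)\in J_i\times D_i$ attain the maximum in $h_{\theta_i,u_i}(o_i)$, and put
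\[
\ell_i(y)\equiv u_i(x_i)^\top m(y,x_i,\theta_i).
\]
By Assumption~\ref{A:m}, $|\ell_i|\le1$, $|\ell_i'|\le1$, and $\ell_i'$ is $1$-Lipschitz. If $j\ne i$ and $x_i\in D_j$, then $(y_j,x_i)\in J_j\times D_j$, and so
\begin{align}\label{eq:dominate}
\ell_i(y_j)\le h_{\theta_i,u_i}(o_j)\le t_j\le\ell_j(y_j)-\varepsilon.
\end{align}

We now classify the indices. The number $y_i+\ell_i'(y_i)/2$ lies in $[-1/2,3/2]$. Divide this range into $\lceil2/\sqrt\varepsilon\rceil$ equal intervals, and let $z_i$ be the midpoint of one that contains the number. Define
\[
g_i(y)\equiv\ell_i(y)+(y-z_i)^2.
\]
Then $|g_i'(y_i)|\le\sqrt\varepsilon$, and $g_i$ is $1$-strongly convex. Hence, for all $y\in[0,1]$,
\begin{align}\label{eq:parabola}
g_i(y)\ge g_i(y_i)+g_i'(y_i)(y-y_i)+\tfrac12(y-y_i)^2\ge g_i(y_i)-\varepsilon/2.
\end{align}
The value $g_i(y_i)$ lies in $[-1,13/4]$. Cover this range by at most $10/\varepsilon$ disjoint half-open intervals of length $\varepsilon/2$. Put $i$ and $j$ in the same class if $z_i=z_j$ and the values $g_i(y_i)$ and $g_j(y_j)$ lie in the same interval. There are at most $30\varepsilon^{-3/2}$ classes.

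Let $i\ne j$ be in the same class. By \eqref{eq:parabola},
\[
g_i(y_j)\ge g_i(y_i)-\varepsilon/2>g_j(y_j)-\varepsilon.
\]
Since $z_i=z_j$, the quadratic terms at the two ends cancel, leaving $\ell_i(y_j)>\ell_j(y_j)-\varepsilon$. By \eqref{eq:dominate}, $x_i\notin D_j$. Thus the sets in one class are irredundant, and each class has at most $k$ members.
\end{proof}

\begin{lemma}\label{L:rad}
Let $o_1,\dots,o_N$ be observations whose covariate sets have breadth at most $k$, and let $\xi_1,\dots,\xi_N$ be independent fair signs. Then
\[
\E\sup_{h\in\mathcal H}\Big|\sum_{i=1}^N\xi_ih(o_i)\Big|\le C\sqrt{kN}.
\]
\end{lemma}

\begin{proof}
The class $\mathcal H$ is bounded by one and contains zero. Apply \eqref{eq:mv} and Lemma~\ref{L:shatter} to its restriction to $\{o_1,\dots,o_N\}$, with $Q$ the empirical measure. Dudley's entropy inequality bounds the expectation by
\[
C\sqrt{kN}\int_0^1\varepsilon^{-3/4}\sqrt{\log(2/\varepsilon)}\,d\varepsilon,
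\]
and the integral is finite.
\end{proof}

\begin{lemma}\label{L:strata}
Let $\mathcal D_1,\mathcal D_2,\dots$ be disjoint Borel families whose probabilities $p_j=P\{D\in\mathcal D_j\}$ sum to one. Then
\[
\E\Delta_n\le C\sum_{j:\,p_j>0}\min\Big\{p_j,\sqrt{k(\mathcal D_j)p_j/n}\Big\}.
\]
\end{lemma}

\begin{proof}
By symmetrization, $\E\Delta_n\le(2/n)\,\E\sup_h|\sum_i\xi_ih(W_i^O)|$. Condition on the sample and split the sum by family. If $N_j$ observations fall in $\mathcal D_j$, their contribution is at most $\min\{N_j,C\sqrt{k(\mathcal D_j)N_j}\}$ by Lemma~\ref{L:rad}. Jensen's inequality and $\E N_j=np_j$ complete the proof.
\end{proof}

\subsection{Main Proof of Theorem~\ref{T:upper}}

Let $R_n=n^{-1}\E_\xi\sup_h|\sum_i\xi_ih(W_i^O)|$. Symmetrization gives $\E[\Delta_n-2R_n]\le0$. Replacing one observation changes $\Delta_n-2R_n$ by at most $6/n$. McDiarmid's inequality therefore gives, for $t>0$,
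\[
P^n\{\Delta_n>2R_n+t\}\le\exp(-nt^2/18).
\]
By Lemma~\ref{L:rad}, $R_n\le C(\widehat k_n/n)^{1/2}$. This proves the bound on $\Delta_n$. Lemma~\ref{L:dual} gives $|T_{\Pn}(\theta)-T_P(\theta)|\le\Delta_n$ for every $\theta$, and both inclusions follow. \qed

\section{Proofs of Theorems~\ref{T:minimax} and~\ref{T:scalar}}

\subsection{Auxiliary Lemmas}

We use repeatedly that, for every Borel set $B\subseteq\mathcal X$,
\begin{align}\label{eq:B}
T_P(f)\ge\inf_{\eta\in\Gamma(P)}\E_\eta[(Y-f(X))\one\{X\in B\}].
\end{align}

\begin{lemma}\label{L:assouad}
For $\sigma\in\{0,1\}^k$, let $Q_\sigma\in\mathcal P$ and $f_\sigma\in\Theta_I(Q_\sigma)$. Suppose that, for some weights $\omega_j\ge0$,
\[
T_{Q_\sigma}(f_\tau)\ge\sum_j\omega_j\one\{\sigma_j>\tau_j\}\qquad\text{for all }\sigma,\tau.
\]
Suppose also that $\operatorname{KL}(Q_\sigma\|Q_\tau)\le1/(9n)$ whenever $\sigma$ is obtained from $\tau$ by raising one coordinate. Then $r_n(\mathcal P)\ge\Omega/16$, where $\Omega=\sum_j\omega_j$.
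\end{lemma}

\begin{proof}
Let $\widehat\Theta$ satisfy \eqref{eq:accuracy}. Let $\widehat\sigma$ minimize $\sum_j\omega_j\tau_j$ among the $\tau$ with $f_\tau\in\widehat\Theta$, and set $\widehat\sigma=0$ if there is none. Under $Q_\sigma$, on the event in \eqref{eq:accuracy}, $\sigma$ is one of the candidates. Therefore
\[
\sum_j\omega_j\one\{\widehat\sigma_j>\sigma_j\}\le\sum_j\omega_j\one\{\sigma_j>\widehat\sigma_j\}\le r
\]
on that event. It follows that $\E\sum_j\omega_j\one\{\widehat\sigma_j\ne\sigma_j\}\le2r+\Omega/4$. By Pinsker's inequality, neighboring product laws are within $\sqrt{1/18}<1/4$ in total variation. For uniform $\sigma$, each coordinate is thus misclassified with probability at least $3/8$. Hence $3\Omega/8\le2r+\Omega/4$.
\end{proof}

\begin{lemma}\label{L:priors}
For each integer $K\ge1$ there are probability measures $\Lambda_0$ on $[-1,0]$ and $\Lambda_1$ on $[-1,1]$ that have the same first $K$ moments and satisfy $\Lambda_1\{K^{-2}\}\ge2/5$.
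\end{lemma}

\begin{proof}
Let $z_l=(\cos(l\pi/K)-1)/2$ for $l=0,\dots,K$. Lagrange interpolation gives numbers $c_l$, of sign $(-1)^l$, such that $p(K^{-2})=\sum_lc_lp(z_l)$ for every polynomial $p$ of degree at most $K$. Taking $p=1$ gives $\sum_lc_l=1$. Taking $p(z)=\mathsf T_K(2z+1)$, where $\mathsf T_K$ is the Chebyshev polynomial, gives
\[
\sum_l|c_l|=\mathsf T_K(1+2K^{-2})\le\mathsf T_K(\cosh(2/K))=\cosh2<4.
\]
The measures $\sum_lc_l^+\delta_{z_l}$ and $\delta_{K^{-2}}+\sum_lc_l^-\delta_{z_l}$ have equal moments up to order $K$. Their common mass is $(1+\sum_l|c_l|)/2<5/2$. Normalize them.
\end{proof}

\subsection{Main Proof of Theorem~\ref{T:minimax}}

The upper bound follows from Theorem~\ref{T:upper} with $\alpha=1/4$, and from $T_P\le1$.

For the lower bounds, let $D_1,\dots,D_k\in\mathcal D$ be irredundant, with private points $x_j$. Choose disjoint open balls $G_j$ around $x_j$ such that $G_j\cap D_l=\emptyset$ for $l\ne j$. Choose continuous $\phi_j:\mathcal X\to[0,1]$ that equal one at $x_j$ and vanish outside $G_j$. For $g\in[0,1]^k$, put $f_g=\sum_jg_j\phi_j$. Under $Q_g$, let $D$ be uniform on $\{D_1,\dots,D_k\}$, and given $D=D_j$ let $Y$ be an exactly observed Bernoulli$(g_j)$ variable. Setting $X=x_j$ when $D=D_j$ shows that $f_g\in\Theta_I(Q_g)$. We claim that
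\begin{align}\label{eq:sep}
T_{Q_g}(f_{g'})\ge\frac1k\sum_j(g_j-g_j')^+.
\end{align}
Apply \eqref{eq:B} with $B$ the complement of $\bigcup\{G_j:g_j\le g_j'\}$. If $g_j>g_j'$, then $D_j\subseteq B$ and $f_{g'}\le g_j'$ on $D_j$. The reports $D_j$ then contribute at least $(g_j-g_j')/k$. Otherwise $f_{g'}=0$ on $D_j\cap B$, and their contribution is nonnegative. This proves \eqref{eq:sep}.

(a) Take $k=\min\{k(\mathcal D),n\}$, $\gamma=\frac16\sqrt{k/n}$ and $g_j=\frac12+\gamma\sigma_j$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, neighbors differ by at most $4\gamma^2/k=1/(9n)$. Lemma~\ref{L:assouad} with $\omega_j=\gamma/k$ gives $r_n\ge\gamma/16$.

(b) Choose $G_j$ small enough to miss some point $x_j'\in D_j$, and let $f=\frac12\sum_j\phi_j$. If all $g_j\le1/2$, then $f\in\Theta_I(Q_g)$. To see this, place at $x_j$ all reports $D_j$ with $Y=1$ and an equal mass with $Y=0$. Place the remaining zeros at $x_j'$, where $f$ vanishes.

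Let $\gamma=\min\{1,\sqrt{k/n}\}$, and let $K\le C\log k$ be the least integer with $K!\ge64k^2$. Put $g_j=(1+\gamma V_j)/2$, where the $V_j$ are i.i.d.\ from $\Lambda_0$ or from $\Lambda_1$ of Lemma~\ref{L:priors}. The covariate reports have the same law under both mixtures. Given these reports, the outcomes are independent across $j$.

Suppose $N_j$ observations report $D_j$. Relative to fair coins, their outcomes have density $\int\prod_i(1+\gamma z(2Y_i-1))\,\Lambda(dz)$. Expand the product in the orthonormal basis formed by products of the signs $2Y_i-1$. The terms of degree at most $K$ agree under the two priors, and the other moments differ by at most two. The total variation distance for these outcomes is therefore at most
\[
\Big(\sum_{l>K}\binom{N_j}l\gamma^{2l}\Big)^{1/2}.
\]
Since $\E\binom{N_j}l\gamma^{2l}\le(n\gamma^2/k)^l/l!\le1/l!$, its expectation is at most $(K!)^{-1/2}$. Summing over $j$, the two mixtures are within $1/8$ in total variation.

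A test of level $1/4$ thus has average power at most $3/8$ under $\Lambda_1$. By Hoeffding's inequality, with probability at least $1-e^{-0.08k}>0.9$, at least $k/5$ of the $V_j$ equal $K^{-2}$. For some such realization the power is below $1/2$, and \eqref{eq:sep} gives $T_{Q_g}(f)\ge\gamma/(10K^2)$. \qed

\subsection{Main Proof of Theorem~\ref{T:scalar}}

\emph{Upper bound.} We build an interval tree with root $[0,1]$. Given a node $G$ with $p_G\equiv\mu\{D\subseteq G\}>0$, let $z_G\in G$ be a median of the midpoint of $D$, conditional on $D\subseteq G$. The children of $G$ are $G\cap[0,z_G)$ and $G\cap(z_G,1]$. Each has mass at most $p_G/2$, and children of mass zero are discarded. An interval $D\subseteq G$ either contains $z_G$ or lies in a child.

Stop at depth $L=\lceil\log_2n\rceil$. Up to a null set, the reports are partitioned into the families $\{D:z_G\in D\subseteq G\}$ at depths below $L$, and $\{D:D\subseteq G\}$ at depth $L$. The former have breadth at most two, and the latter have mass at most $1/n$. In Lemma~\ref{L:strata}, each node therefore contributes at most $C\psi_n(p_G)$. Nodes of the same depth are disjoint, so
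\[
\E\Delta_n\le\bar r\equiv C(L+1)\rho_n(\mu).
\]
By Markov's inequality, $\Theta(\Pn,4\bar r)$ satisfies \eqref{eq:accuracy} with $r=8\bar r$.

\emph{Lower bound.} Fix disjoint relatively open intervals $G_1,\dots,G_k$ with $p_j=\mu\{D\subseteq G_j\}>0$. Let $\phi_j(x)=\min\{1,M\operatorname{dist}(x,[0,1]\setminus G_j)\}$, with $\phi_j=1$ if $G_j=[0,1]$. Since $D$ is compact, monotone convergence lets us choose $M$ so that $\E[\min_D\phi_j]\ge p_j/2$ for every $j$. Put
\[
\gamma_j=\tfrac16\min\{1,(np_j)^{-1/2}\},\qquad
f_\sigma=1-\sum_j\big(\tfrac12-\gamma_j\sigma_j\big)\phi_j.
\]
Under $Q_\sigma$, draw $D\sim\mu$ and an exactly observed $Y\sim\text{Bernoulli}(\max_Df_\sigma)$. Placing $X$ at the smallest maximizer shows that $f_\sigma\in\Theta_I(Q_\sigma)$.

Because $D$ is connected, it either lies in one $G_j$ or contains a point outside all of them. In the second case $Y=1$. In the first case, $Y=0$ has conditional probability $(\frac12-\gamma_j\sigma_j)\min_D\phi_j$. The $\chi^2$ bound shows that raising $\sigma_j$ gives a divergence of at most $4p_j\gamma_j^2\le1/(9n)$.

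Apply \eqref{eq:B} with $B=\bigcup\{G_j:\sigma_j>\tau_j\}$. Reports that lie in no $G_j$ have $Y=1$ and make a nonnegative contribution. Reports inside a $G_j$ that is not part of $B$ contribute zero. Hence
\[
T_{Q_\sigma}(f_\tau)\ge\sum_{j:\,\sigma_j>\tau_j}\E\big[(Y-\max_Df_\tau)\one\{D\subseteq G_j\}\big]\ge\sum_{j:\,\sigma_j>\tau_j}\frac{\gamma_jp_j}2.
\]
Lemma~\ref{L:assouad} applies with $\omega_j=\psi_n(p_j)/12$. Take the supremum over the $G_j$. \qed

\begin{proof}[Proof of Corollary~\ref{C:scalar}]
As above, a bound on $\E\Delta_n$ over $\mathcal P(\mu)$ gives the same bound on $r_n$, up to a factor of eight.

(a) Suppose the nonatomic part has mass $p>0$. Cut $[0,1]$ into open intervals that each carry at most $1/n$ of it. This shows that $\rho_n(\mu)\ge p$ for all $n$. If there is no nonatomic part, $D$ almost surely contains a rational number or one of countably many atoms. For any $\epsilon>0$, some finite set $F$ then meets $D$ with probability at least $1-\epsilon$. The intervals that meet $F$ have breadth at most $2|F|$, so Lemma~\ref{L:strata} gives $\limsup_n r_n\le C\epsilon$.

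(b) Intervals with length in $(2^{-l-1},2^{-l}]$ have breadth at most $2^{l+2}$. By Lemma~\ref{L:strata},
\[
r_n=O\Big(\sum_{l\ge0}\min\{2^{-la},\,2^{l(1-a)/2}n^{-1/2}\}\Big),
\]
which gives both rates. The first cannot be improved because $\rho_n\ge\psi_n(1)=n^{-1/2}$. For the second, let $D=[Z-R,Z+R]\cap[0,1]$, with $Z$ uniform and $R$ independent of $Z$ with distribution function $t^a$ on $[0,1]$. The length of $D$ is at least $R$. An open interval of length $t$ contains $D$ with probability at least $(t/2)(t/4)^a$. Using $\lceil n^{1/(1+a)}\rceil$ equal intervals shows that $\rho_n$ is at least of order $n^{-a/(1+a)}$.
\end{proof}

\section{Proofs of Theorems~\ref{T:bounds} and~\ref{T:linear}}

\subsection{Proof of Theorem~\ref{T:bounds}}

Since $\nu h\ge0$ for all $h\in\mathcal H$, Lemma~\ref{L:dual} shows that $\Theta_I(P_\pi)$ grows with $\pi$. So $b$ is nondecreasing. Extend $b$ by zero to the left of $0$ and by $b(1)$ to the right of $1$.

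Sample from $P_\pi$ and put $s=\Delta_n/\kappa$. By homogeneity,
\[
|\Pn h_{\theta,u}-P_\pi h_{\theta,u}|\le\Delta_n\|u\|_\infty\le s\,\nu h_{\theta,u}.
\]
If $\theta\in\Theta_I(\Pn)$, then $(P_\pi+s\nu)h_{\theta,u}\ge0$ for all $u$. Hence $\theta\in\Theta_I(P_{\pi'})$ for $\pi'=(\pi+s)/(1+s)\le\pi+s$.

Conversely, let $s\le\pi<1$ and $\theta\in\Theta_I(P_{\pi-s})$. For all $u$,
\[
\Pn h_{\theta,u}\ge(1-\pi)P_0h_{\theta,u}+(\pi-s)\nu h_{\theta,u}\ge\frac{1-\pi}{1-\pi+s}\,P_{\pi-s}h_{\theta,u}\ge0,
\]
so $\theta\in\Theta_I(\Pn)$. Thus $b(\pi-s)\le\widehat b_n\le b(\pi+s)$ for every $\pi\in(0,1)$, where the first inequality is trivial if $s>\pi$.

By Theorem~\ref{T:upper}, $s$ is stochastically dominated by $S=(C\sqrt k+\sqrt{18\zeta})/(\kappa\sqrt n)$, where $\zeta$ is standard exponential. The law of $S$ does not depend on $\pi$, and
\[
\E_{P_\pi}|\widehat b_n-b(\pi)|\le\E[b(\pi+S)-b(\pi-S)].
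\]
For fixed $S$, the integral of $b(\pi+S)-b(\pi-S)$ over $\pi\in\mathbb R$ is $2Sb(1)\le2S$. Since $\E S\le C\kappa^{-1}\sqrt{k/n}$, part (a) follows. Where $b$ is differentiable, the ratio $(b(\pi+t)-b(\pi-t))/t$ is bounded over $t>0$ and tends to $2b'(\pi)$ as $t\downarrow0$. Dominated convergence gives part (b). \qed

\subsection{Proof of Theorem~\ref{T:linear}}

\emph{Step 1: the laws.} Take $c\le1/8$. Let $V$ be uniform on $[-1/4,1/4]$. In design (D1), put $Z=V$ and $w=0$. In design (D2), put $Z=(V,\xi/2-V)$ with $\xi$ an independent fair sign. In both cases the covariance matrix of $Z$ is nonsingular, so
\[
\E(\beta_0+\beta^\top Z)^2\ge\lambda|\beta|_1^2
\]
for a universal $\lambda>0$. A respondent reports $Y$ and $D=Z+(2Y-1)[0,w]^d$. Note that $Z$ can be recovered from this report. Write $g(Z)=P_0\{Y=1\mid Z\}$.

Under the \emph{null} law, $g=1/2$. For the \emph{alternative} laws, divide $[-1/4,1/4]$ into $M$ equal cells, where $M\ge\max\{2n^2,1/(c\pi_0)\}$. Given $\sigma\in\{-1,1\}^M$, let $s(\cdot)$ equal $\sigma_j$ on the left half of cell $j$ and $-\sigma_j$ on its right half. Set $g(Z)=1/2+\gamma s(V)$, where $(1-\pi_0)(1+2\gamma)=1$. The prior puts mass $1/2$ on the null and spreads the rest evenly over the alternatives.

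If the respondents fall in distinct cells, their outcomes are independent fair coins under the mixture of alternatives. The sample laws under the null and under this mixture are therefore within $n^2/M\le1/2$ in total variation.

\emph{Step 2: feasible parameters.} Let $f$ be a regression function with $\E f(Z)=1/2$. Suppose that $(1-\pi)g\le f$ and $(1-\pi)(1-g)\le1-f$ on the support of $Z$. Consider the law under which $X$ is distributed as $Z$ and $Y$ is Bernoulli$(f(X))$. Place every respondent at $X=Z$, and assign the remainder of this law to the nonrespondents. The remainder is nonnegative, and its outcome is a fair coin because $\E g(Z)=1/2$. This is a completion for either choice of $\nu$.

Under the null, the construction applies to $f(x)=1/2+\pi_0x_1$, so $\overline\beta\ge\pi_0$. Under each alternative it applies to $f=1/2$, so the identified set is nonempty.

\emph{Step 3: small slopes under the alternatives.} Let $A_+$ be the union of the sets $z+[0,w]^d$ over support points $z$ with $s(z_1)=1$. Let $A_-$ be the union of the sets $z-[0,w]^d$ over those with $s(z_1)=-1$. Both are $\sigma$-compact, and they are disjoint. In (D2), a common point would give distinct support points with $z'-z\in[0,2w]^2$. But the coordinates of $z'-z$ sum to $0$ or $\pm1$, and $4w<1$, which forces $z=z'$.

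Let $(\beta_0,\beta)\in\Theta_I(P_\pi)$, with regression function $f$, and let $\eta$ be a completion that satisfies the model. By iterated expectations,
\[
1\ge\eta\{X\in A_+\cup A_-\}=\E_\eta\Big[\frac{Y\one\{X\in A_+\}}{f(X)}+\frac{(1-Y)\one\{X\in A_-\}}{1-f(X)}\Big].
\]
Retain only the respondents with $2Y-1=s(V)$, an event of probability $1/2+\gamma$ given $Z$. For them one numerator equals one, and the corresponding denominator is at most $(1+U)/2$, where
\[
U\equiv2s(V)(\beta_0+\beta^\top Z)+2w|\beta|_1.
\]
Hence $1\ge(1-\pi)(1+2\gamma)\,\E[1/(1+U)]$. Since $|U|<1$, we have $1/(1+U)\ge1-U+U^2/2$. It follows that
\[
\tfrac12\E U^2\le\E U+\frac{\pi-\pi_0}{1-\pi}\le\E U+2c\pi_0^2.
\]
The function $s$ averages to zero on each cell, so $\E U\le2(M^{-1}+w)|\beta|_1\le4c\pi_0|\beta|_1$. If $c\le\sqrt\lambda/2$, the triangle inequality gives $\E U^2\ge\lambda|\beta|_1^2$. Therefore
\[
\tfrac\lambda2|\beta|_1^2\le4c\pi_0|\beta|_1+2c\pi_0^2.
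\]
If $|\beta|_1>\pi_0/2$, the right side is at most $16c|\beta|_1^2$, which is impossible for $c<\lambda/32$. Thus $\overline\beta\le\pi_0/2$ under every alternative.

\emph{Step 4: the risk.} Every real $t$ satisfies $(\pi_0-t)^++(t-\pi_0/2)^+\ge\pi_0/2$. By Step~1, the two sample laws share mass at least $1/2$, and each has prior weight $1/2$. The Bayes risk is therefore at least $\pi_0/8$. \qed

\section{Proofs of Section~\ref{sec:impl}}

\begin{proof}[Proof of Proposition~\ref{P:lp}]
Let $\lambda$ be feasible. For $i<j$, place mass $\lambda_{ij}$ of observation $i$ and mass $\lambda_{ji}$ of observation $j$ at a common point of $D_i\cap D_j$. The image of this convex set under $f$ is an interval, and each outcome may be randomized between its endpoints. The total residual of the pair can thus take any value in
\[
[\,a_{ij}\lambda_{ij}+a_{ji}\lambda_{ji},\ b_{ij}\lambda_{ij}+b_{ji}\lambda_{ji}\,].
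\]
Choose the value closest to zero, and treat each mass $\lambda_{ii}$ in the same way on its own. By the triangle inequality, the violation of the resulting completion is at most the objective at $\lambda$.

Conversely, take a completion of $\Pn$, and let $I$ be the uniformly distributed index of the observation. Put $R=Y-f(X)$, $r_\pm=\E[R^\pm\mid X]$ and $r=\max\{r_+,r_-\}$. Given $X$, draw an independent copy $(I',R')$ of $(I,R)$. Let $\chi=\one\{RR'<0\}/r$, with $0/0=0$, and define
\[
\lambda_{ij}=\E[\one\{I=i,I'=j\}\chi|R'|].
\]
By symmetry, $\lambda_{ji}=\E[\one\{I=i,I'=j\}\chi|R|]$. On $\{I=i,I'=j\}$ we have $X\in D_i\cap D_j$, so $R\in[a_{ij},b_{ij}]$ and $R'\in[a_{ji},b_{ji}]$. Since $\chi(R|R'|+R'|R|)=0$, the objective vanishes at this $\lambda$.

The unused fraction $e=1-\E[\chi|R'|\mid X,I,R]$ lies in $[0,1]$. Adding $\E[\one\{I=i\}e]$ to each $\lambda_{ii}$ makes $\lambda$ feasible. Because $|R|\ge\max\{0,a_{II},-b_{II}\}$, this raises the objective by at most
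\[
\E[e|R|]=\E[r_++r_--2r_+r_-/r]=\E|r_+-r_-|=\E\big|\E[R\mid X]\big|.
\]
The last expression is the violation of the completion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:test}]
Write $\widehat h=h_{\theta,\widehat u_\theta}$. If $\theta\in\Theta_I(P)$, then $P\widehat h\ge0$. Since $|\widehat h|\le1$, Hoeffding's inequality conditional on the first sample bounds the rejection probability by $\exp(-nt_n^2/2)=\alpha$. If $\theta\in CS_n$, then
\[
T_P(\theta)\le-\Pn\widehat h+\Delta_n+\frac1n\le-\Pn'\widehat h+2\Delta_n+\Delta_n'+\frac1n\le t_n+2\Delta_n+\Delta_n'+\frac1n.\qedhere
\]
\end{proof}

\end{document}
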